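# An elementary proof that clusters optimally deploy an unreliable sensor network on a segment when 1, 2, 3, n−1 or n agents work

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ sensors are placed on a segment and that a uniformly random set of $k$ of them works. Cortés showed that explicit clustered configurations minimize the expected covering radius when $k\in\{1,2,3,n-1,n\}$. We give a short proof, for both parities of $n$, that only adds up linear inequalities. The objective splits into blocks, and the clustered configuration minimizes all blocks at once. For these values of $k$, the equality cases also determine all the minimizers, which need not be unique. A separate argument extends to every $k\le n$ a bound of Cortés on the positions of the outermost sensors.

## 1. Introduction

A network whose sensors may fail has to balance two demands. Spreading the sensors out improves coverage, while placing several at the same site protects that site against failures. Cortés [1] studied this balance for $n$ agents on a segment, of which exactly $k$, not known in advance, deliver their measurements. The cost is the expected value of the largest distance from a point of the segment to its nearest working agent. The main result of [1] gives clustered minimizers for $k\in\{1,2,3,n-1,n\}$. Our purpose is to prove that result as directly as possible.

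*Literature review.* Co-location as a response to failures also appears in facility location [2]. Frasca and Garin [3] and Frasca, Garin, Gerencsér and Hendrickx [4] study the present cost for large networks, mainly under independent failures. The latter work formulates the problem as a linear program and compares the segment with a circle. We use that comparison as inequality (2), and our sums of inequalities can be read as dual certificates for that program.

The only earlier proof of the clustering theorem that we know of is the one in [1]. It passes to a convex extension of the objective and shows that zero belongs to its generalized gradient. For $k=3$, it also needs a symmetry reduction, a bound on the location of minimizers, and a perturbation argument with several cases. The proofs for odd $n$ are omitted there when $k=3$ or $k=n-1$.

*Statement of contributions.* We prove the whole theorem, summarized in Table 1, from the formula for the covering radius alone. The proof uses no convexity, gradients, symmetrization, perturbation or induction. The main new step concerns $k=3$. We couple agent $i$ with agent $i+\lceil n/2\rceil$, which reduces the problem to three inequalities on at most six points. For $k=2$ and $k=n-1$, our inequalities are elementary counterparts of the subgradient choices in [1, Propositions 5.5 and 5.7]. In particular, the telescoping sum comes from there.

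Two supplements follow the proof and are not needed for it. The first lists all minimizers for the values of $k$ in Table 1. The second reproves the location bound [1, Theorem 5.2] and extends it to all $k\le n$, a case left open in [1].

| Working agents $k$ | $1$ | $2$ | $3$ | $n-1$ | $n$ |
|---|---|---|---|---|---|
| Range of $n$ | $n\ge1$ | $n\ge2$ | $n\ge4$ | $n\ge2$ | $n\ge1$ |
| Number of sites $\ell$ | $1$ | $2$ | $2$ | $\lceil n/2\rceil$ | $n$ |

Table 1: Cases in which the configuration $P^{n,\ell}$ of Section 3 is proved optimal.

*Organization.* Sections 2 and 3 fix notation and state the theorem. Section 4 contains the inequalities, and Section 5.1 adds them up to finish the proof. Sections 5.2 and 5.3 contain the supplements, and Section 6 concludes.

## 2. Preliminaries

The covering radius of points $0\le q_1\le\dots\le q_s\le1$ is
$$\mathcal H_{\rm DC}(q_1,\dots,q_s)=\max_{q\in[0,1]}\min_i|q-q_i|.$$
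The maximum is attained at $0$, at $1$, or halfway between two consecutive points. Hence
$$\mathcal H_{\rm DC}(q_1,\dots,q_s)=\max\Big\{q_1,\ \frac{q_2-q_1}2,\ \dots,\ \frac{q_s-q_{s-1}}2,\ 1-q_s\Big\}.\tag{1}$$
We call the first and last terms *end terms* and the others *half-gaps*. Averaging the end terms, as in [4, Lemma 2], gives
$$\mathcal H_{\rm DC}(q_1,\dots,q_s)\ge\frac{q_1+1-q_s}{2}.\tag{2}$$
Equality holds exactly when both end terms equal the covering radius.

## 3. Problem statement

An affine change of coordinates takes any segment $[a,b]$ to $[0,1]$ and rescales the cost, so we work on $[0,1]$. The cost does not depend on the labels of the agents, so we always label them in order: $p_1\le\dots\le p_n$.

For a nonempty set $S$ of agents, let $[S]$ denote the covering radius of their positions. For instance, $[135]=\mathcal H_{\rm DC}(p_1,p_3,p_5)$. The function to be minimized is
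$$\mathcal H_{n,k}=\binom nk^{-1}\Sigma_k,\qquad\text{where}\quad \Sigma_k=\sum_{|S|=k}[S].$$

The clustered configurations $P^{n,\ell}$ are defined as follows.

- If $\ell$ divides $n$, place $n/\ell$ agents at each of the sites $\frac1{2\ell},\frac3{2\ell},\dots,\frac{2\ell-1}{2\ell}$.
- If $n$ is odd and $\ell\ge2$ divides $n+1$, take $P^{n+1,\ell}$ and replace its two middle agents by one agent at $\frac12$.

For example, $P^{5,2}=\frac14(1,1,2,3,3)$ and $P^{7,4}=\frac18(1,1,3,4,5,7,7)$.

**Theorem 3.1** (Cortés [1]). *In each case of Table 1, $P^{n,\ell}$ is a global minimizer of $\mathcal H_{n,k}$.*

This statement collects Lemmas 5.1 and 5.4 and Propositions 5.5–5.7 of [1]. For odd $n$, the index ranges written in Proposition 5.7 run past $n$. We take the left half of the configuration as written there and complete it by symmetry. Although [1] speaks of "the" minimizer, uniqueness can fail, and Section 5.2 settles this point.

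## 4. Analysis of the objective function

We start with the classical bound for reliable agents.

**Lemma 4.1.** *If $|S|=k$, then $[S]\ge\frac1{2k}$. Equality holds exactly when the agents of $S$ form the configuration $P^{k,k}$.*

*Proof.* The two end terms in (1), plus twice the $k-1$ half-gaps, add up to $1$. Thus $1\le2k[S]$, with equality exactly when all the terms agree. □

The next lemma treats a single failure.

**Lemma 4.2.** *For $n\ge4$, we have $\Sigma_{n-1}\ge1$. Equality holds if, for some $r$,*
$$\begin{gathered}p_1=p_2=1-p_{n-1}=1-p_n=r,\\ p_{i+1}-p_i\le2r\quad(1\le i<n),\qquad p_{i+1}-p_{i-1}\ge2r\quad(1<i<n).\end{gathered}\tag{3}$$

*Proof.* Let $R_i$ be the covering radius when agent $i$ fails. By (1) and (2),
$$R_1\ge\frac{p_2+1-p_n}2,\qquad R_i\ge\frac{p_{i+1}-p_{i-1}}2\ \ (1<i<n),\qquad R_n\ge\frac{p_1+1-p_{n-1}}2.\tag{4}$$
The sum of the right-hand sides telescopes to $1$. Under (3), formula (1) gives equality throughout (4). □

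The last lemma contains all that is needed for three working agents.

**Lemma 4.3.** *Let $0\le\lambda\le1$. Any four, six and five agents, respectively, labeled in order, satisfy*
$$[123]+[124]+[134]+[234]\ge1,\tag{5}$$
$$[123]+[345]+[234]+[456]+[126]+[246]+[156]+[135]\ge3,\tag{6}$$
$$\begin{aligned}&[123]+[345]+[125]+[145]+[135]+[234]\\&\qquad+[124]+[245]+\lambda\big([134]+[235]\big)\ge\frac{5+\lambda}2.\end{aligned}\tag{7}$$
*Equality holds at $P^{4,2}$, $P^{6,2}$ and $P^{5,2}$, respectively.*

*Proof.* Inequality (5) is Lemma 4.2 with $n=4$. Each bracket below is bounded by one term of (1) or by (2). Inequality (6) is the sum of
$$\begin{aligned}
[123]+[345]&\ge(1-p_3)+p_3=1,\\
[234]+[456]&\ge(1-p_4)+p_4=1,\\
[126]+[246]&\ge\tfrac{p_6-p_2}2+\tfrac{p_2+1-p_6}2=\tfrac12,\\
[156]+[135]&\ge\tfrac{p_5-p_1}2+\tfrac{p_1+1-p_5}2=\tfrac12.
\end{aligned}$$
For (7), write $p_4-p_2=\frac12+\delta$. Then
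$$\begin{aligned}
[123]+[345]&\ge(1-p_3)+p_3=1,\\
[125]+[145]+[135]+[234]&\ge\tfrac{p_5-p_2}2+\tfrac{p_4-p_1}2+\tfrac{p_1+1-p_5}2+\tfrac{p_2+1-p_4}2=1,\\
[124]+[245]&\ge\max\{p_4-p_2,\ (1-p_4)+p_2\}=\tfrac12+|\delta|,\\
[134]+[235]&\ge(1-p_4)+p_2=\tfrac12-\delta.
\end{aligned}$$
Add the first three lines to $\lambda$ times the last, and use $|\delta|\ge\lambda\delta$.

For equality, note that $[123]=[456]=\frac34$ at $P^{6,2}$ and $[123]=[345]=\frac12$ at $P^{5,2}$. Every other triple in the three configurations has radius $\frac14$. □

## 5. Characterization of the optimal configurations

### 5.1. Clustered configurations are minimizers

In each case, we write $\Sigma_k$ as a sum of *blocks*, each bounded below by a constant that $P^{n,\ell}$ attains.

*Proof of Theorem 3.1.* The cases $k=1$ and $k=n$ are immediate from Lemma 4.1. Let $m=\lfloor n/2\rfloor$.

*Case $k=2$.* Put $\bar\imath=n+1-i$. Every pair of agents occurs exactly once in
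$$\Sigma_2=\sum_{i=1}^m\Big([i\,\bar\imath]+\sum_{i<j<\bar\imath}\big([i\,j]+[j\,\bar\imath]\big)\Big).$$
Here $[i\,\bar\imath]\ge\frac14$ by Lemma 4.1, and $[i\,j]+[j\,\bar\imath]\ge(1-p_j)+p_j=1$. Both bounds are attained when $p_i=\frac14$ and $p_{\bar\imath}=\frac34$, and hence at $P^{n,2}$.

*Case $k=3$, $n\ge4$.* Couple each agent $i\le m$ with $i'=i+\lceil n/2\rceil$. If $n$ is odd, the middle agent $c=m+1$ is left over.

For $i<j<l\le m$, apply (6) to the agents $i<j<l<i'<j'<l'$. Its eight triples are precisely those that take one agent from each of the three couples. These blocks therefore count every triple that meets three couples exactly once.

- If $n$ is even, each remaining triple lies in the union of exactly one pair of couples. We count these by applying (5) to $i<j<i'<j'$ for all $i<j\le m$.
- If $n$ is odd, each remaining triple either meets exactly two couples or has the form $\{i,c,i'\}$. Apply (7) to $i<j<c<i'<j'$ for all $i<j\le m$, with $\lambda=\frac1{m-1}$. A triple of the first kind occurs once, with weight $1$. A triple of the second kind occurs $m-1$ times, with weight $\lambda$.

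Either way, the blocks add up to $\Sigma_3$. At $P^{n,2}$, the agents of each block form $P^{6,2}$, $P^{4,2}$ or $P^{5,2}$, so every block attains its bound.

*Case $k=n-1$.* The values $n=2,3$ are covered by the cases $k=1,2$. For $n\ge4$, it suffices to check (3) with $r=\frac1{2\ell}$. The outermost agents are at $r$ and $1-r$. In units of $r$, the differences $p_{i+1}-p_i$ are $0,2,0,\dots,2,0$ when $n$ is even. When $n$ is odd, merging the middle agents of $P^{n+1,\ell}$ changes a central $2,0,2$ into $2,2$, or a central $0,2,0$ into $1,1$. In all cases, the first and last differences vanish, none exceeds $2$, and any two adjacent ones sum to at least $2$. This is (3). □

### 5.2. The full set of minimizers

Since the bounds above are attained simultaneously, a configuration is optimal exactly when every block attains its bound. This yields the following description.

**Proposition 5.1.** *Let $m=\lfloor n/2\rfloor$. The ordered minimizers of $\mathcal H_{n,k}$ are exactly:*

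*(i) for $k\in\{1,n\}$, the single configuration $P^{n,k}$;*

*(ii) for $k=n-1$ and $n\ge4$, the configurations satisfying (3) for some $r$;*

*(iii) for $k=2$ and $n\ge2$, and for $k=3$ and $n\ge4$ with $n\ne5$, the configurations with the first $m$ agents at $\frac14$ and the last $m$ at $\frac34$;*

*(iv) for $(n,k)=(5,3)$, the configurations*
$$(x,y,z,1-y,1-x)\quad\text{with}\quad x\le y\le\tfrac14,\quad 1-3x\le z\le3x.\tag{8}$$

*Proof.* Lemma 4.1 gives (i). Applied to the blocks $[i\,\bar\imath]$, it also gives (iii) for $k=2$.

For (ii), suppose that equality holds throughout (4). The equality case of (2) gives
$$R_n=p_1\le p_2=R_1=1-p_n\le1-p_{n-1}=R_n.$$
Call this common value $r$. The upper bounds in (3) follow from $R_1=r$, and the lower bounds from $R_i\ge p_1=r$. The converse is Lemma 4.2.

For four agents, (3) reads $1-2r\le2r\le1-2r$, so $r=\frac14$. Thus (5) is tight only at $P^{4,2}$, which proves (iii) for $k=3$ and even $n$.

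Now suppose that (7) is tight. Then (2) is tight for $[135]$ and $[234]$. Hence the five agents have the form $(x,y,z,1-y,1-x)$ with $[135]=x$, that is, $1-3x\le z\le3x$. Moreover, $|\delta|=\lambda\delta$, where $\delta=\frac12-2y$. So (8) holds, with $y=\frac14$ if $\lambda<1$. Conversely, under these conditions (1) gives equality in each step of the proof of (7). Taking $\lambda=1$ proves (iv).

For odd $n\ge7$, we have $m\ge3$ and $\lambda<1$. Therefore $p_j=\frac14$, $p_{i'}=\frac34$ and $p_i+p_{j'}=1$ whenever $i<j\le m$. This fixes all the coupled agents, including $p_1=1-p_{2'}=\frac14$ and $p_{m'}=1-p_2=\frac34$. With those agents fixed, every $p_c\in[\frac14,\frac34]$ makes all the blocks tight. □

**Remark 5.2.** Even the number of clusters in a minimizer is not determined by $n$ and $k$. By (ii), both $\frac16(1,1,3,3,5,5)$ and $\frac18(1,1,3,5,7,7)$ minimize $\mathcal H_{6,5}$. •

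### 5.3. Performance bounds

We finally recover the bounds of [1] for general $k$. The first extends [1, Corollary 5.3]. The value $k=1$, which is included there, must be excluded because both minima then equal $\frac12$.

**Corollary 5.3.** *If $2\le k<n$, then $\min\mathcal H_{n,k}>\frac1{2k}=\min\mathcal H_{k,k}$.*

*Proof.* Otherwise, by Lemma 4.1, every $k$ agents of a minimizer occupy the $k$ distinct sites of $P^{k,k}$. Since $n>k$, two agents share a site. A $k$-set containing both gives a contradiction. □

The location bound [1, Theorem 5.2] follows from a single projection.

**Proposition 5.4.** *Let $n\ge2$ and $k\le\lfloor n/2\rfloor+1$, and put $r=\frac1{2k}$. A minimizer of $\mathcal H_{n,k}$ that is symmetric about $\frac12$ has all its agents in $[r,1-r]$.*

*Proof.* Lemma 4.1 settles $k=1$, so let $k\ge2$ and suppose that $p_1=1-p_n<r$. Project all agents onto $[r,1-r]$. No half-gap grows, and an end term can grow only up to $r$. By Lemma 4.1, no $k$-set has its radius increased.

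Take $j=n-k+2$ and $S=\{1,j,j+1,\dots,n\}$. Symmetry and the bound on $k$ give $p_j\ge\frac12$. Before the projection, $[S]>\max\{r,\frac{p_j-r}2\}$, by Lemma 4.1 and $p_1<r$. Afterwards, both end terms equal $r$, the first half-gap is at most $\frac{p_j-r}2$, and the others are at most $\frac12(\frac12-r)\le\frac{p_j-r}2$. So $[S]$ decreases strictly, contradicting optimality. □

Replacing the constant lower barrier $r$ by a staircase removes both the symmetry assumption and the restriction on $k$.

**Theorem 5.5.** *For $1\le k\le n$, every minimizer of $\mathcal H_{n,k}$ has all its agents in $[\frac1{2k},1-\frac1{2k}]$.*

*Proof.* Fix a minimizer and let $\tau=\min_{|S|=k}[S]\ge\frac1{2k}$. By reflection, it suffices to rule out $p_1<\tau$.

Suppose that $p_1<\tau$. Put $h=n-k+1$ and $w_i=2\lceil i/h\rceil-1$. Let $U=\{1,1+h,\dots,v\}\subset\{1,\dots,n\}$ be the longest progression of this form on which $p_u<w_u\tau$. Choose $\sigma\in(0,\tau)$ such that $p_u<w_u\sigma$ still holds on $U$. Move each agent to
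$$\tilde p_i=\max\{p_i,b_i\},\qquad\text{where } b_i=\min\{w_i\sigma,1\}.$$
This preserves the order of the agents.

In any $k$-set, the first index is at most $h$, and consecutive indices $i<j$ differ by at most $h$. If the left end term grows, it is therefore at most $\sigma$ afterwards. If a half-gap grows, then $\tilde p_j=b_j$, so its new value is at most $\frac12(b_j-b_i)\le\sigma$. The right end term cannot grow. Since $\sigma<\tau$, no $k$-set has its radius increased. It remains to find one whose radius decreases.

*Case $v+h\le n$.* Maximality of $U$ gives $p_{v+h}\ge(w_v+2)\tau>p_v+2\tau$. So agent $v+h$ stays in place, while agent $v$ moves strictly to the right. For the $k$-set $S=\{1,\dots,v\}\cup\{v+h,\dots,n\}$, the half-gap between these two agents exceeds $\tau$ and shrinks. The other terms of $[S]$ are also terms of the radius of the full network, which is at most $\tau$. They remain at most $\tau$ after the move, so $[S]$ decreases.

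*Case $v+h>n$.* Now $v\ge k$, and $|U|=\lceil n/h\rceil\le k$ because $kh\ge k+h-1=n$. Choose a $k$-set $S$ with $U\subset S\subset\{1,\dots,v\}$. Before the move, $[S]\ge\max\{\tau,1-p_v\}$. Afterwards, each $u\in U$ is at $b_u$, so
$$[S]\le[U]\le\max\{\sigma,1-w_v\sigma\}<\max\{\tau,1-p_v\}.$$

Both cases contradict optimality. □

## 6. Conclusions

For $k\in\{1,2,3,n-1,n\}$, clustered deployments on a segment are optimal because the failure patterns can be grouped so that the positions cancel from the lower bounds on their costs. The same grouping identifies every minimizer. For the remaining values of $k$, we have bounded the location of the minimizers but have not determined them. It would be interesting to know whether similar groupings exist there, beginning with $k=4$ and $k=n-2$.
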